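\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{The Cost of Familiarity with a Strategic Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Readers who learn a source's perspective can correct her reports, provided that she does not react. I let her react. A source with a privately known slant observes Gaussian signals and reports to $T$ successive Bayesian readers, who see her entire record. Losses are quadratic and no outcomes are revealed. She can commit to a nonnegative, possibly unbounded forfeit that depends on the record, but not to a reporting rule. The cost of communication is the forecasting value lost plus the expected forfeit. If the slant is known and nonzero, the least equilibrium cost is linear in $T$. If it is normal with mean $m$ and variance $v>0$, the least cost over all forfeits and equilibria is asymptotically proportional to $(m^2+v)\sqrt{T/v}$. For every prior with finite variance, I find the exact coefficient on $\sqrt T$ in approximate equilibrium, where the source may forgo $o(\sqrt T)$ in total. This coefficient is strictly convex in the prior wherever it is finite. Over long horizons, every informative public signal about the slant therefore raises the expected cost. The conclusion holds in exact equilibrium for normal priors, and in approximate equilibrium for all priors with a finite coefficient.
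\end{abstract}

\section{Introduction}

An analyst is known to favor technology stocks, and her readers mark down her forecasts accordingly. If she cares what they do, she will raise her forecasts to compensate. Her employer can resist this by making a lopsided record costly to her. The employer must still leave room for long runs of good news, since such runs do occur, and the analyst can use that room for her own ends. Does it help, in this situation, for the public to know her better?

The theory of source familiarity suggests that it does. In Sethi and Yildiz (2016) and Lukyanov and Pototskiy (2026), a report is evidence plus a stable perspective. Archives, outcome feedback and public profiles help readers remove the perspective, and a perspective that is fully known does no harm. These conclusions take the reporting rule as fixed. Lukyanov and Pototskiy note that incentives and learning would have to be determined together if a source could respond to being decoded. This paper solves that joint problem for long relationships in which reports cannot be checked against outcomes.

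I retain their Gaussian signals and give the source a taste for the actions her perspective recommends. She reports to $T$ successive readers. In place of commitment to a reporting rule, she can commit to a nonnegative forfeit that depends only on what she publishes. The cost of communication is the forecasting value lost plus the expected forfeit. I minimize it over all report spaces, forfeits and equilibria.

There are two main results. First, uncertainty about the source changes the order of the cost. A known nonzero slant has a cost linear in $T$. If the slant is normal with mean $m$ and any variance $v>0$, the least cost is asymptotic to
\[
\sigma\,\frac{m^2+v}{\sqrt v}\,\sqrt T,
\]
where $\sigma^2$ is the value of one perfectly decoded report. For every prior with finite variance, an explicit functional $\C$ replaces the middle factor, provided the source is allowed to miss her optimum by $o(\sqrt T)$ in total.

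Second, over long horizons the value of familiarity changes sign. The functional $\C$ is strictly convex wherever it is finite. Starting from a normal prior, every informative public signal about the slant raises the least expected cost, even though the forfeit can be redesigned after the signal. In approximate equilibrium the same is true from any prior at which $\C$ is finite. The records studied by Lukyanov and Pototskiy multiply the cost, in the limit, by the square root of the factor by which they multiply precision.

The reason is that Bayesian readers cannot predict their own future actions. If reports are informative, the sum of those actions must have a standard deviation of about $\sigma\sqrt T$. But the source can move that sum by the same order at almost no loss of accuracy, so in effect she chooses it. Her choice is unpredictable only to the extent that her slant is, unless she is held indifferent over a wide range, which is expensive. Readers' ignorance of the source supplies the randomness that informative reporting needs, and disclosure uses it up.

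The closest work on repeated advice is Kuvalekar, Lipnowski and Ramos (2022). With known preferences and no feedback, they reduce repeated cheap talk to a static game with money burning, building on Crawford and Sobel (1982) and Austen-Smith and Banks (2000). My benchmark with a known slant follows their logic and that of Fudenberg, Kreps and Maskin (1990). Quotas do better when the receiver can commit (Jackson and Sonnenschein, 2007; Frankel, 2016) or need only optimize approximately (Jain, 2026). Here every reader is exactly Bayesian. Persistent private information also helps a sender in Pei (2023), through lying costs and observed states, and in Luo and Wolitzky (2024), through commitment types. Li and Madar\'asz (2008) show that disclosing a bias can hurt in one-shot cheap talk. The contribution here is the sharp long-horizon cost, and the resulting comparison with every form of disclosure.

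The methods have precedents too. The linear equilibrium adapts the recursion of Kyle (1985), with news about the state in the role of noise trading. The monotone map from a normal variable to the source's type appears in Back (1992) and De Meyer (2010). The lower bound uses the transportation inequality of Talagrand (1996), and his coordinate-by-coordinate coupling, to construct a deviation for the source.

Section~\ref{sec:model} presents the model. Section~\ref{sec:linear} constructs an equilibrium for an unfamiliar source, and Section~\ref{sec:cost} determines the least cost. Section~\ref{sec:access} studies disclosure, and Section~\ref{sec:limits} discusses the assumptions. Appendix~\ref{app:proofs} contains the proofs.

\section{Reports and incentives}\label{sec:model}

\subsection{Environment}

At each date $t=1,\dots,T$ there is a new state $\theta_t\sim\N(0,1)$. The source observes $x_t=\theta_t+\varepsilon_t$, where $\varepsilon_t\sim\N(0,\phi^{-1})$, and she privately knows her perspective $\mu$. States, errors and the perspective are mutually independent. The report assumed by Lukyanov and Pototskiy, which I call \emph{sincere}, is
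\[
\frac{\mu+\phi x_t}{1+\phi}=s_t+\beta,\qquad
s_t=\frac{\phi x_t}{1+\phi},\qquad \beta=\frac{\mu}{1+\phi}.
\]
The \emph{news} $s_t=\E[\theta_t\mid x_t]$ is $\N(0,\sigma^2)$, with $\sigma^2=\phi/(1+\phi)$. The \emph{slant} $\beta$ has a commonly known distribution $G$. Throughout, $G$ has a finite second moment.

After learning $\beta$, the source may make an opening statement $r_0$. At date $t$ she observes $s_t$ and publishes a report $r_t$. She may randomize privately. A new reader sees $r_0,\dots,r_t$ and chooses $a_t$ to minimize the expectation of $(a_t-\theta_t)^2$. Nobody observes the states.

An \emph{arrangement} consists of standard Borel report spaces and a measurable forfeit $X(r_0,\dots,r_T)\in[0,\infty)$. It is fixed before the slant is drawn. The forfeit can represent a sanction, a lost bonus or dissipative spending, and $X\equiv0$ is ordinary cheap talk. The source's payoff is
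\[
-\sum_{t=1}^T(a_t-\theta_t-\beta)^2-X.
\]
Her favorite action at each date is thus the sincere report. Define
\[
A=\sum_t a_t,\qquad L=\sum_t(a_t-s_t)^2,\qquad Y=L+X.
\]
Apart from terms she cannot affect, she maximizes the expectation of $2\beta A-Y$.

\subsection{The cost of communication}

A \emph{profile} is an arrangement, a reporting strategy and measurable reading rules such that
\begin{equation}\label{eq:bayes}
a_t=\E[s_t\mid r_0,\dots,r_t]\quad\text{almost surely}.
\end{equation}
It is an \emph{equilibrium} if the source's continuation strategy is optimal at almost every information set reached in play, including the initial one.

The reports reduce readers' total expected loss by $T\sigma^2-\E L$. Net of the forfeit they are worth $T\sigma^2-\E Y$. I call $\E Y$ the \emph{cost} of the profile, and write $K_T(G)$ for its infimum over all equilibria of all arrangements. Uninformative reports show that $K_T(G)\le T\sigma^2$.

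Hold the arrangement and the reading rules fixed. For any real $c$, let
\[
U(c)=\sup \E[2cA-Y],
\]
where the supremum is over reporting strategies. The \emph{regret} of a profile with finite cost is $\E U(\beta)-\E[2\beta A-Y]$. It is zero in equilibrium. A sequence of profiles indexed by $T$ is an \emph{approximate equilibrium} if its regret is $o(\sqrt T)$. Readers satisfy \eqref{eq:bayes} exactly under both concepts.

\subsection{A known perspective}

Suppose first that reports are sincere and $G=\N(m,v)$. Reader $t$ then loses $\sigma^2/(t+\sigma^2/v)$ relative to observing the news. The total is about $\sigma^2\log T$, and it vanishes if the slant is known. With a strategic source, a known slant is far from harmless.

\begin{proposition}\label{prop:known}
If $G$ is a point mass at $m\neq0$, then $K_T(G)=TK_1(G)$ and $K_1(G)>0$.
\end{proposition}

Repetition saves nothing. The source's continuation payoff is minus the continuation cost, so anything that deters exaggeration tomorrow could equally have been burned today.

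\section{An unfamiliar source}\label{sec:linear}

Let $G=\N(m,v)$ with $v>0$. Put $P_0=\sigma^2/v$ and $\alpha_T=0$, and consider the system, for $t=1,\dots,T$,
\begin{equation}\label{eq:system}
\begin{gathered}
P_t=P_{t-1}+\gamma_t^2,\qquad k_t=\frac{P_{t-1}}{P_t},\qquad
\alpha_{t-1}=\alpha_t+k_t\gamma_t^2,\\
D_t=P_{t-1}+\alpha_t,\qquad \gamma_t=\frac{P_{t-1}}{D_t}.
\end{gathered}
\end{equation}
Set $D_{T+1}=0$ and $w_t=D_t-D_{t+1}$. Reports are real numbers and there is no opening statement. From any record compute $m_0=m$ and $m_t=m_{t-1}+r_t/D_t$.

\begin{proposition}\label{prop:linear}
System \eqref{eq:system} has a solution with every $\gamma_t\in(0,1]$. Any such solution has $k_1>\dots>k_T$ and $w_t>0$ for all $t$. The forfeit and strategies
\begin{equation}\label{eq:linear}
X=\sum_t w_tm_t^2,\qquad
r_t=k_t\bigl[s_t+\gamma_t(\beta-m_{t-1})\bigr],\qquad a_t=r_t
\end{equation}
form an equilibrium. After date $t$, readers believe that $\beta\sim\N(m_t,\sigma^2/P_t)$, and report $t$ is worth $k_t\sigma^2$. With $B=\sqrt{TP_0}+P_0+1$,
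\begin{equation}\label{eq:bounds}
D_1\le B,\qquad \E X\le(m^2+v)B,\qquad \E L\le\sigma^2\log(B/P_0).
\end{equation}
\end{proposition}

The source pays for appearing slanted, much as a concern for reputation makes her pay in Morris (2001). Early in a long relationship she removes most of her slant herself, since an early extreme report would move readers' estimate for a long time. At the last date she has no such concern, and $\gamma_T=1$. Each report is less valuable than the one before, although readers know the source better. Their total loss is at most $\frac12\sigma^2\log T+O(1)$, about half the loss from a sincere source. Almost all of the cost is the forfeit.

\section{The least cost of communication}\label{sec:cost}

A nonlinear forfeit, a richer language or an opening announcement might seem able to do better. The main obstacle to any such scheme is that the source can cheaply reproduce any event that is not too unlikely.

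\begin{lemma}\label{lem:imitate}
Fix a profile. Let $\PP'$ be its distribution of play, either unconditionally or given a value of $\beta$, and suppose $\E'Y<\infty$. For $c\in\mathbb R$ and $\eta>0$, let $q=\PP'\bigl(2cA-Y>U(c)+\eta\bigr)$. If $q>0$, then
\[
\eta\le2\sigma\sqrt{H\,\E'L/q}+\sigma^2H,\qquad H=2\log(1/q).
\]
\end{lemma}

When $\E L$ is small relative to $T$, no type can be offered a gain of order $\sqrt T$ on an event of appreciable probability. At that scale, the source behaves as if she chose $A$ outright from a price list.

To describe the cheapest list, let $Z$ be standard normal with distribution function $\Phi$. Put $g=G^{-1}\circ\Phi$, so that $g$ is nondecreasing and $g(Z)$ has law $G$. Define
\begin{equation}\label{eq:Lambda}
\Lambda_G(z)=2\int_{-\infty}^z g^+ +2\int_z^\infty g^-,\qquad
\C(G)=\E\Lambda_G(Z)\in[0,\infty].
\end{equation}
When finite, $\Lambda_G$ is the smallest nonnegative convex function with slope $2g$. For $u>0$, the set $\{g>u\}$ is an upper half-line of normal measure $G(u,\infty)$. The set $\{g<-u\}$ is the analogous lower half-line. Integrating over these sets gives
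\begin{equation}\label{eq:C}
\C(G)=2\int_0^\infty\Bigl[\Psi\bigl(G(u,\infty)\bigr)+\Psi\bigl(G(-\infty,-u)\bigr)\Bigr]du,
\end{equation}
where $\Psi(p)=\E\bigl(Z+\Phi^{-1}(p)\bigr)^+$, $\Psi(0)=0$ and $\Psi(1)=\infty$.

\begin{proposition}\label{prop:main}
Let $G$ have a finite second moment.
\begin{enumerate}
\item Every approximate equilibrium, and hence every sequence of equilibria, satisfies
\[
\liminf_{T\to\infty}\frac{\E Y}{\sqrt T}\ge\sigma\,\C(G).
\]
If its cost is $O(\sqrt T)$, then $\bigl(\beta,A/(\sigma\sqrt T)\bigr)$ converges in law to $(g(Z),Z)$.
\item If $\C(G)<\infty$, there are profiles with regret $O(\log T)$ and cost at most $\sigma\,\C(G)\sqrt T+O(\log T)$.
\item If $G=\N(m,v)$ with $v>0$, the exact equilibria of Proposition~\ref{prop:linear} attain the bound, and
\[
\lim_{T\to\infty}\frac{K_T(G)}{\sqrt T}=\sigma\,\frac{m^2+v}{\sqrt v}.
\]
\end{enumerate}
\end{proposition}

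The marginal forfeit at each total must equal twice the slant of the type who chooses it. If readers are confident that the slant is positive, the schedule must rise steeply over nearly the whole range of totals. Since the forfeit cannot be negative, it is then large at a typical total.

The direction of the slant is decisive. The function $\Psi$ is convex and finite on $[0,1)$, so \eqref{eq:C} is finite whenever $G$ gives positive probability to both signs. It is infinite if the slant has a known sign and is bounded away from zero. The first part of the proposition also shows that ignorance cannot be preserved: at any cost of order $\sqrt T$, the record identifies the slant in the limit.

\section{Access to information about the source}\label{sec:access}

\subsection{Public disclosure}

Let $I$ be a public signal with values in a standard Borel space, such that $(\beta,I)$ is independent of the states and errors at dates $1,\dots,T$. Its distribution does not vary with $T$. It might be an archive, a rating or a declaration of interests. Write $G_I$ for the posterior. The arrangement and all strategies may depend measurably on $I$, and cost and regret are averaged over $I$. Let $K_T^I(G)$ be the infimum of the equilibrium cost.

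\begin{proposition}\label{prop:disclosure}
Suppose $\C(G)<\infty$ and $I$ is not independent of $\beta$. Every approximate equilibrium with disclosure satisfies
\[
\liminf_{T\to\infty}\frac{\E Y}{\sqrt T}\ \ge\ \sigma\,\E\,\C(G_I)\ >\ \sigma\,\C(G).
\]
In particular, if $G$ is normal with positive variance, then $\liminf_{T\to\infty}K_T^I(G)/K_T(G)>1$.
\end{proposition}

No form of informative disclosure escapes the comparison. Particular realizations may lower the cost, for instance by suggesting that the slant is close to zero, but the average rises. The designer cannot simply disregard the signal. Readers have seen it, and would use it to predict the source's reports under the old arrangement.

\subsection{Archives, feedback and profiles}

Consider the instruments of Lukyanov and Pototskiy. The perspective $\mu$ is normal with precision $\rho>0$. Readers receive a public profile of precision $\chi$, and $n$ sincere reports from earlier dates, each paired with an outcome signal of precision $\delta$. Their filter gives a normal posterior for $\mu$ with precision
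\[
\rho'=\rho+\chi+n\,\frac{1+\delta}{\phi(1+\delta+\phi)}.
\]

\begin{corollary}\label{cor:archive}
For this signal, $K_T^I(G)/K_T(G)\to\sqrt{\rho'/\rho}$ as $T\to\infty$.
\end{corollary}

Each instrument that raises the value of a sincere source lowers the expected net value of a strategic one over a long horizon. In their example with $\phi=1$, $\rho=0.1$ and $\chi=\delta=0$, five records raise the value of a sincere report from about $0.08$ to $0.42$. Here the same records multiply the limiting cost by $\sqrt{26}$.

\begin{remark}
For normal priors, the source loses from disclosure as well. With or without it, $\E A=0$ and $\E A^2\le T\sigma^2$, so $\E[\beta A]\le\sigma\sqrt{vT}$. In Proposition~\ref{prop:linear},
\[
\E[\beta A]=\sigma^2\sum_t k_t/D_t\ge(T\sigma^2-\E L)/B,
\]
which is asymptotic to this bound. That equilibrium thus attains the greatest influence and the least cost together. Informative disclosure lowers her best ex ante equilibrium payoff for all large $T$.
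\end{remark}

\subsection{Keeping one number sealed}

If ignorance is the scarce input, it should be possible to manufacture it. Enlarge the model by letting an auditor draw an independent number $\xi$ and show it to the source before date~1. It is published only after date $T$, and the forfeit may depend on it.

\begin{proposition}\label{prop:sealed}
Let $G=\N(m,v)$ with $v\ge0$, so that the slant may be known. With one sealed number, there is an equilibrium whose cost is at most
\[
\sigma^2\log\bigl(3T+3v/\sigma^2\bigr)+2\sigma^2+6(m^2+v).
\]
\end{proposition}

The number acts as an artificial perspective. It brings the cost down to the order incurred by a sincere but unfamiliar source, while every report remains public. Secret incentive schemes also deter gaming in Ederer, Holden and Meyer (2018). There the scheme is hidden from the agent, whereas here it is hidden from her audience.

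\section{Interpretation and limitations}\label{sec:limits}

The model suits commentary whose accuracy cannot be scored during the relationship, such as long-range forecasts. Feedback on current reports would provide other means of discipline and is not analyzed. The perspective is a taste: the source knows the true distribution of states. That taste need not be strong. If her quadratic loss has weight $\omega\in(0,1]$, forfeits scale by $\omega$. The lower bounds then hold with a factor $\omega$, and the constructions attain the scaled coefficients because their $\E L$ is logarithmic.

Forfeits are enforceable, may be unbounded and cannot be negative. The last restriction is essential. If a third party could pay rewards, the charge $2\beta A$ would make a source with known slant report the news at zero expected cost. The comparisons concern lost forecasting value and forfeits together, and do not rank readers' losses alone. Apart from Proposition~\ref{prop:sealed}, there is no mediator, and there are no public lotteries during play. Disclosure is held fixed as the horizon grows, and competition between sources is not modeled.

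Two questions remain open. For priors that are not normal, I attain $\C(G)$ only with logarithmic regret, and do not know whether exact equilibria always attain it. The lower bounds apply to cheap talk without forfeits, but I do not know whether a cost of order $\sqrt T$ is attainable there.

\section{Conclusion}

Knowledge of a source's perspective lets readers correct a fixed reporting rule. When the rule is chosen by the source, the same knowledge makes her reports harder to discipline. In the Gaussian environment with forfeits and no outcome feedback, the second effect prevails over long horizons. A known nonzero slant has a cost linear in the horizon, a normally distributed one has a cost of square-root order, and every informative disclosure about the latter raises the expected cost. Whether an archive is worth opening therefore depends on whether its author will respond to being understood.

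\appendix
\section{Proofs}\label{app:proofs}

Dividing news, slants and actions by $\sigma$, and forfeits by $\sigma^2$, reduces the model to $\sigma=1$. This divides costs by $\sigma^2$ and $\C$ by $\sigma$. I set $\sigma=1$ throughout, and use two published results.

\emph{Talagrand (1996).} If $F$ is the distribution function of a law $\nu$ on $\mathbb R$, then
\[
\E\bigl(F^{-1}(\Phi(Z))-Z\bigr)^2\le2\,\mathrm{KL}\bigl(\nu\,\|\,\N(0,1)\bigr),
\]
where $\mathrm{KL}$ is relative entropy.

\emph{McLeish (1974, Theorem 2.3).} If a martingale difference array $e_{Tt}$ has $\E\max_te_{Tt}^2\to0$ and $\sum_te_{Tt}^2\to1$ in probability, then $\sum_te_{Tt}$ converges in law to $\N(0,1)$.

In any profile, $s_t$ is independent of earlier reports. By \eqref{eq:bayes}, the actions are therefore martingale differences, with $\E A=0$ and $\E A^2=T-\E L$. Since $2ca-(a-s)^2\le2cs+c^2$, we have $U(c)\le Tc^2$. Any type can draw a fictitious slant from $G$ and follow the profile's strategy, so $U(c)\ge-\E Y$. At finite cost, $U$ is thus a finite convex function.

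\subsection{Proof of Proposition~\ref{prop:known}}

With a known slant, the opening statement carries only private randomization. Given almost every statement, play is an equilibrium without one, so statements can be omitted. Repeating a one-date equilibrium and adding the forfeits gives $K_T\le TK_1$.

Conversely, fix an equilibrium with finite cost and $T\ge2$, and put
\[
J(r_1)=\E\bigl[Y-(a_1-s_1)^2\mid r_1\bigr].
\]
For almost every $r_1$, later play is an equilibrium with $T-1$ dates, in which the source's memory of date~1 serves as private randomization. Hence $J(r_1)\ge K_{T-1}$. Later actions have conditional mean zero, so her average continuation payoff given $r_1$ is $-J(r_1)$. Her continuation problem depends on the past only through $r_1$, and she solves it optimally. Its value is therefore $-J(r_1)$, whatever $s_1$ was.

Restrict first reports to a Borel set of probability one on which these statements hold. Behavior at date~1 is then an equilibrium of the one-date arrangement with forfeit $J-K_{T-1}\ge0$. Its cost is $\E Y-K_{T-1}$. Thus $K_T\ge K_1+K_{T-1}$, and $K_T=TK_1$ by induction.

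Finally, $\C(G)=\infty$ by \eqref{eq:C}. Proposition~\ref{prop:main}(1), whose proof does not use the present result, rules out $K_1=0$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

\emph{Existence.} Given $\gamma\in[0,1]^T$, the first line of \eqref{eq:system} defines $P_t$, $k_t$ and $\alpha_t\ge0$ continuously. The map sending $\gamma$ to the vector with entries $P_{t-1}/(P_{t-1}+\alpha_t)$ takes values in $(0,1]^T$. Brouwer's theorem gives a fixed point. At any such solution, $0<k_t<1$, $\gamma_T=1$ and $D_T=P_{T-1}$.

\emph{Positive weights.} We have $\gamma_t^2=P_t(1-k_t)$ and $k_t\gamma_t^2=P_{t-1}(1-k_t)$. For $t<T$, it follows that
\begin{equation}\label{eq:w}
w_t=k_{t+1}\gamma_{t+1}^2-\gamma_t^2=P_t(k_t-k_{t+1}),
\end{equation}
and that
\[
D_t^2=\frac{P_tk_t^2}{1-k_t},\qquad D_{t+1}^2=\frac{P_tk_{t+1}}{1-k_{t+1}}.
\]
Substituting into $D_t^2-D_{t+1}^2=w_t(D_t+D_{t+1})$ gives
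\[
(k_t-k_{t+1})\left[\frac1{(1-k_t)(1-k_{t+1})}-D_t-D_{t+1}\right]=k_t>0.
\]
At every date, $(1-k_t)D_t=\gamma_tk_t\le k_t$. Hence
\[
(1-k_t)(1-k_{t+1})(D_t+D_{t+1})\le k_t(1-k_{t+1})+k_{t+1}(1-k_t)<1.
\]
The bracket is therefore positive, so $k_t>k_{t+1}$ and $w_t>0$. Also $w_T=P_Tk_T>0$. Together with \eqref{eq:w}, this gives
\begin{equation}\label{eq:sums}
\sum_tw_t=D_1,\qquad \sum_t\frac{w_t}{P_t}=k_1<1.
\end{equation}

\emph{Readers.} Suppose that $\beta\sim\N(m_{t-1},1/P_{t-1})$ given the past. Then $s_t+\gamma_t(\beta-m_{t-1})$ is centered normal with variance $1/k_t$. The conditional mean of $s_t$ given the report is $r_t$, and $\E r_t^2=k_t$. The posterior of $\beta$ has mean $m_{t-1}+\gamma_tr_t/P_{t-1}=m_t$ and precision $P_t$. Induction proves \eqref{eq:bayes} and the stated beliefs.

\emph{The source.} Summation by parts gives
\[
X=D_1m^2+\sum_tD_t(m_t^2-m_{t-1}^2)=D_1m^2+\sum_t\left(2m_{t-1}r_t+\frac{r_t^2}{D_t}\right).
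\]
Charge each term of the last sum at its own date. I claim that the value after date $t$ is $\alpha_t(\beta-m_t)^2$ plus a constant, as it is at $t=T$. Write $d=\beta-m_{t-1}$. The objective at date $t$ is
\[
2dr-(r-s_t)^2-\frac{r^2}{D_t}+\alpha_t\left(d-\frac r{D_t}\right)^2.
\]
Since $1-\alpha_t/D_t=\gamma_t$ and $1+\gamma_t/D_t=1/k_t$, it equals
\[
-\frac1{k_t}\bigl[r-k_t(s_t+\gamma_td)\bigr]^2+k_t(s_t+\gamma_td)^2-s_t^2+\alpha_td^2.
\]
The report in \eqref{eq:linear} is the unique maximizer. The expected maximum is $\alpha_{t-1}d^2-(1-k_t)$, which proves the claim. The strategy is therefore optimal after every history.

\emph{Bounds.} We have $1/P_{t-1}-1/P_t=k_t/D_t^2$ and $D_t\ge D_T=P_{T-1}$. Summing over $t<T$ gives
\[
\frac1{P_0}-\frac1{D_T}\le\frac T{D_T^2},\qquad\text{so}\qquad D_T\le P_0+\sqrt{TP_0}.
\]
Thus $P_T=D_T+1\le B$. Moreover $D_1=P_0+\sum_{t\ge2}k_t\gamma_t^2\le P_T\le B$. Since $\E m_t^2\le\E\beta^2=m^2+v$, \eqref{eq:sums} gives the bound on $\E X$. Finally,
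\[
\E L=\sum_t(1-k_t)\le\sum_t\log(1/k_t)=\log(P_T/P_0)\le\log(B/P_0).\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:imitate}}

Collect the slant and all private randomization in a variable $\zeta$. Under $\PP'$ it is independent of the news, and $r_t$ is a function of $(\zeta,s_1,\dots,s_t)$. Let $\mathbb Q$ be $\PP'$ conditioned on the event in the lemma. Then $\mathrm{KL}(\mathbb Q\,\|\,\PP')=\log(1/q)$ and $\E_{\mathbb Q}L\le\E'L/q$.

Consider this strategy for type $c$. She draws $\hat\zeta$ from the $\mathbb Q$-marginal of $\zeta$. At date $t$ she replaces her news by $\hat s_t=F_t^{-1}(\Phi(s_t))$. Here $F_t$ is the conditional distribution function of the date-$t$ news under $\mathbb Q$, evaluated at the history $(\hat\zeta,\hat s_1,\dots,\hat s_{t-1})$. She then reports as the profile prescribes at $(\hat\zeta,\hat s_1,\dots,\hat s_t)$.

The strategy uses no future information, and $(\hat\zeta,\hat s)$ has law $\mathbb Q$. Talagrand's inequality at each date and the chain rule for relative entropy give
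\[
\E\sum_t(\hat s_t-s_t)^2\le2\,\mathrm{KL}(\mathbb Q\,\|\,\PP')=H.
\]
By Minkowski's inequality, the strategy has $\E\sum_t(a_t-s_t)^2\le\bigl(\sqrt{\E_{\mathbb Q}L}+\sqrt H\bigr)^2$. Its actions and forfeit are distributed as under $\mathbb Q$. Therefore
\[
U(c)\ge\E_{\mathbb Q}[2cA-Y]-2\sqrt{H\,\E_{\mathbb Q}L}-H
\ge U(c)+\eta-2\sqrt{H\,\E'L/q}-H.\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:main}}

\textbf{Part 1.} Take any subsequence of horizons along which regret is $o(\sqrt T)$ and $\E Y/\sqrt T\to\ell<\infty$. It suffices to show that $\ell\ge\C(G)$ and that the stated convergence holds along a further subsequence. Note that $\E L\le\E Y=O(\sqrt T)$.

\emph{Step 1: the total action is asymptotically normal.} By Cauchy--Schwarz,
\[
\E\Bigl|\sum_ta_t^2-\sum_ts_t^2\Bigr|\le2\sqrt{T\,\E L}=o(T),
\]
so $T^{-1}\sum_ta_t^2\to1$ in probability. Also $\E\max_ta_t^2\le2\E\max_ts_t^2+2\E L=o(T)$. McLeish's theorem shows that $A/\sqrt T$ converges in law to $\N(0,1)$.

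\emph{Step 2: realized payoffs are close to values.} Fix $\epsilon>0$ and $q_0\in(0,1)$, and apply Lemma~\ref{lem:imitate} with $\eta=\epsilon\sqrt T$. There is a constant $c_0>0$, depending only on $\epsilon$ and $q_0$, such that for large $T$ the inequality $q\ge q_0$ forces $\E'L\ge c_0T$. Under the unconditional law this is eventually impossible. Hence
\begin{equation}\label{eq:uniform}
\sup_{c\in\mathbb R}\PP\bigl(2cA-Y>U(c)+\epsilon\sqrt T\bigr)\to0.
\end{equation}

Now put $\Delta=2\beta A-Y-U(\beta)$, and use the law given $\beta$ with $c=\beta$. For large $T$,
\[
\PP(\Delta>\epsilon\sqrt T)\le q_0+\PP\bigl(\E[L\mid\beta]\ge c_0T\bigr).
\]
The last term vanishes by Markov's inequality, so $\Delta^+/\sqrt T\to0$ in probability. Moreover $\Delta^+\le2|\beta A|+\E Y$. For any event $\mathcal E$,
\[
\E\bigl[|\beta A|\mathbf 1_{\mathcal E}\bigr]\le\sqrt{T\,\E[\beta^2\mathbf 1_{\mathcal E}]},
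\]
so $\Delta^+/\sqrt T$ is uniformly integrable and $\E\Delta^+=o(\sqrt T)$. The regret is $-\E\Delta=o(\sqrt T)$. It follows that
\begin{equation}\label{eq:own}
\E|\Delta|=o(\sqrt T).
\end{equation}

\emph{Step 3: a convex price list.} Let $(\beta',A',Y')$ be an independent copy of $(\beta,A,Y)$. Apply \eqref{eq:uniform} with $c=\beta'$, and apply \eqref{eq:own} to the copy. For every $\epsilon>0$,
\[
\PP\bigl(2\beta'A-Y>2\beta'A'-Y'+\epsilon\sqrt T\bigr)\to0.
\]
The vectors $(\beta,A/\sqrt T,Y/\sqrt T)$ are tight. Along a further subsequence they converge in law to some $(\beta,Z,y)$. Here $\beta$ has law $G$, $Z$ is standard normal, $y\ge0$, and $\E y\le\ell$ by Fatou's lemma.

Let $S$ be the support of the limit. By the portmanteau theorem, two independent draws from the limit almost surely satisfy
\[
y\ge y'+2\beta'(z-z').
\]
This inequality defines a closed set, so it holds for all $(\beta,z,y)$ and $(\beta',z',y')$ in $S$. Define the convex function
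\[
\Lambda(z)=\sup_{(\beta',z',y')\in S}\bigl[y'+2\beta'(z-z')\bigr].
\]
For each $(\beta,z,y)\in S$, we have $\Lambda(z)=y\ge0$, and $2\beta$ is a subgradient of $\Lambda$ at $z$. These values of $z$ are dense in $\mathbb R$. Hence $\Lambda$ is finite, continuous and nonnegative everywhere.

\emph{Step 4: its slope and level.} A finite convex function is differentiable almost everywhere, so $\beta=\Lambda'(Z)/2$ almost surely. A nondecreasing function that carries $Z$ to the law $G$ equals $g$ almost everywhere. Thus $\Lambda'=2g$ almost everywhere, and $\beta=g(Z)$, which proves the convergence claim.

Since $g$ is nondecreasing, at most one of the two terms defining $\Lambda_G(z)$ is nonzero. They equal $\sup_{z'\le z}[\Lambda(z)-\Lambda(z')]$ and $\sup_{z'\ge z}[\Lambda(z)-\Lambda(z')]$, respectively. Each is at most $\Lambda(z)$, because $\Lambda\ge0$. Therefore
\[
\ell\ge\E y=\E\Lambda(Z)\ge\E\Lambda_G(Z)=\C(G).
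\]

\textbf{Part 2.} If $\C(G)<\infty$, then $\Lambda_G$ is finite, nonnegative and convex, with subgradient $2g(z)$ at $z$. Let readers take $a_t=r_t$, and set
\[
X=\sqrt T\,\Lambda_G(A/\sqrt T).
\]
The source privately draws $Z$ from its conditional law given $g(Z)=\beta$, so that $Z$ is unconditionally standard normal. She then follows the reporting rule in \eqref{eq:linear} for the prior $\N(0,T)$, with $\sqrt TZ$ in place of her slant.

The reports and news have the same joint law as in Proposition~\ref{prop:linear}, so \eqref{eq:bayes} holds. Here $P_0=1/T$ and $B\le3$, which gives $\E L\le\log(3T)$. The variable $A/\sqrt T$ is centered normal with variance at most one. By convexity,
\begin{equation}\label{eq:EX}
\E X\le\sqrt T\,\E\Lambda_G(Z)=\sqrt T\,\C(G).
\end{equation}
This proves the bound on cost.

Since $m_0=0$, we have $A=\sum_tD_t(m_t-m_{t-1})=\sum_tw_tm_t$. Cauchy--Schwarz and \eqref{eq:sums} give
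\[
\E\bigl(A-D_1\sqrt TZ\bigr)^2\le D_1\sum_t\frac{w_t}{P_t}\le3.
\]
As $\|A\|_2=\sqrt{T-\E L}=\sqrt T+o(1)$, it follows that $|D_1-1|\sqrt T=O(1)$, and hence that $\|A-\sqrt TZ\|_2=O(1)$.

Under any strategy, $2\beta A-X\le\sqrt T\,[2\beta Z-\Lambda_G(Z)]$, because $2\beta$ is a subgradient at $Z$. Using \eqref{eq:EX}, the regret is at most
\[
2\,\E\bigl[\beta(\sqrt TZ-A)\bigr]+\E L=O(1)+\log(3T).
\]

\textbf{Part 3.} Here $g(z)=m+\sqrt v\,z$ and $\Lambda_G=g^2/\sqrt v$, so $\C(G)=(m^2+v)/\sqrt v$. Part~1 gives the lower bound. Since $B=\sqrt{T/v}+O(1)$, \eqref{eq:bounds} gives the matching upper bound. \qed

\subsection{Proof of Proposition~\ref{prop:disclosure}}

Let $\varphi$ be the normal density. For $0<p<1$ and $z=\Phi^{-1}(p)$,
\[
\Psi'(p)=\frac{\Phi(z)}{\varphi(z)}=\int_0^\infty e^{zx-x^2/2}\,dx,
\]
which is strictly increasing in $z$. Thus $\Psi$ is strictly convex on $[0,1)$.

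Posterior tail probabilities average to prior tail probabilities. Jensen's inequality in \eqref{eq:C} therefore gives $\E\,\C(G_I)\ge\C(G)$. Suppose equality holds. As $\C(G)$ is finite, for almost every $u>0$ both $G_I(u,\infty)$ and $G_I(-\infty,-u)$ must almost surely equal their prior values. Taking a countable dense set of such $u$ shows that $G_I=G$ almost surely. Then $I$ is independent of $\beta$, contrary to assumption.

Now take an approximate equilibrium with disclosure, and a subsequence along which $\E Y/\sqrt T$ converges to its lower limit. Conditional regret is nonnegative and has mean $o(\sqrt T)$. Along a further subsequence it is $o(\sqrt T)$ for almost every $I$. Almost every $G_I$ has a finite second moment. Proposition~\ref{prop:main}(1), which was proved along arbitrary subsequences, gives
\[
\liminf\frac{\E[Y\mid I]}{\sqrt T}\ge\C(G_I)\quad\text{almost surely}.
\]
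Fatou's lemma yields the stated bound. For a normal prior, apply it to equilibria whose cost is within one of $K_T^I(G)$, and divide by the limit in Proposition~\ref{prop:main}(3). \qed

\subsection{Proof of Corollary~\ref{cor:archive}}

The posterior of the slant is $\N(m_I,v')$, where $v'=v\rho/\rho'$ is deterministic and $\E[m_I^2+v']=m^2+v$. Hence $\E\,\C(G_I)=(m^2+v)/\sqrt{v'}$. If $\rho'=\rho$ there is nothing to prove. Otherwise Proposition~\ref{prop:disclosure} gives this lower bound on $\liminf K_T^I(G)/\sqrt T$. Using Proposition~\ref{prop:linear} at each posterior and averaging \eqref{eq:bounds} gives the same upper bound. Dividing by $(m^2+v)/\sqrt v$ yields $\sqrt{v/v'}=\sqrt{\rho'/\rho}$. \qed

\subsection{Proof of Proposition~\ref{prop:sealed}}

Let $\xi\sim\N(-m,T)$, so that $\tilde\beta=\beta+\xi\sim\N(0,v+T)$. Take the coefficients and strategies of Proposition~\ref{prop:linear} for $\tilde\beta$, with the forfeit
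\[
X=\sum_tw_t(m_t-\xi)^2\ge0.
\]
On every record $\sum_tw_tm_t=A$, because $m_0=0$. The source therefore maximizes the expectation of
\[
2\beta A-L-X=2\tilde\beta A-L-\sum_tw_tm_t^2-D_1\xi^2.
\]
Up to a term she cannot affect, this is the objective of type $\tilde\beta$ in Proposition~\ref{prop:linear}. The strategies thus remain an equilibrium.

Here $P_0=1/(v+T)$ and $B\le3$, so $\E L\le\log(3T+3v)$. Since $m_t-\xi=(m_t-\tilde\beta)+\beta$,
\[
\E(m_t-\xi)^2\le\frac2{P_t}+2(m^2+v).
\]
By \eqref{eq:sums} and $D_1\le3$, we obtain $\E X\le2+6(m^2+v)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Austen-Smith, D. and J. Banks (2000). Cheap talk and burned money. \emph{Journal of Economic Theory} 91, 1--16.

Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5, 387--409.

Crawford, V. and J. Sobel (1982). Strategic information transmission. \emph{Econometrica} 50, 1431--1451.

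De Meyer, B. (2010). Price dynamics on a stock market with asymmetric information. \emph{Games and Economic Behavior} 69, 42--71.

Ederer, F., R. Holden and M. Meyer (2018). Gaming and strategic opacity in incentive provision. \emph{RAND Journal of Economics} 49, 819--854.

Frankel, A. (2016). Discounted quotas. \emph{Journal of Economic Theory} 166, 396--444.

Fudenberg, D., D. Kreps and E. Maskin (1990). Repeated games with long-run and short-run players. \emph{Review of Economic Studies} 57, 555--573.

Jackson, M. and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica} 75, 241--257.

Jain, A. (2026). Dynamic cheap talk without feedback. arXiv:2604.26443.

Kuvalekar, A., E. Lipnowski and J. Ramos (2022). Goodwill in communication. \emph{Journal of Economic Theory} 203, 105467.

Kyle, A. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.

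Li, M. and K. Madar\'asz (2008). When mandatory disclosure hurts: expert advice and conflicting interests. \emph{Journal of Economic Theory} 139, 47--74.

Lukyanov, G. and I. Pototskiy (2026). The price of a familiar perspective. Version of 7 October 2026. Revised as Forecast archives and price competition, arXiv:2609.31752.

Luo, D. and A. Wolitzky (2024). Marginal reputation. arXiv:2411.15317.

McLeish, D. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.

Morris, S. (2001). Political correctness. \emph{Journal of Political Economy} 109, 231--265.

Pei, H. (2023). Repeated communication with private lying costs. \emph{Journal of Economic Theory} 210, 105668.

Sethi, R. and M. Yildiz (2016). Communication with unknown perspectives. \emph{Econometrica} 84, 2029--2069.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} 6, 587--600.
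\par\endgroup

\end{document}
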